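# THE EXACT NUMBER OF SIGN CONSTRAINTS NEEDED TO REPLACE POLYHEDRAL SUPPORT FUNCTIONS BY SMOOTH CONVEX-CONCAVE KERNELS IN SYMMETRIC DUAL VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For fixed weights, the mixed type symmetric dual variational problems of Husain and Mattoo differ from their differentiable predecessors by a term $\int (s(x|C)-s(y|K))\,dt$ containing two support functions. We study the cost of replacing this term by a smooth convex-concave kernel with auxiliary functions. The kernel and its velocity gradients must be $C^2$. The term must be recovered, for arcs of either sign, as a saddle value attained by piecewise smooth functions. For polytopes $C$ and $K$, the least number of sign constrained auxiliary functions is exactly $\chi(C)+\chi(K)$, where $\chi$ is a coloured version of the nonnegative rank of the slack matrix. The lower bound allows any finite number of free auxiliary functions, and dependence on time and on first derivatives. It is attained by a $C^\infty$ kernel, which is skew symmetric when $C=K$. The value of $\chi$ is 2 or 3 for a polygon, $n-1$ for the permutahedron, and $2^{\Omega(n)}$ for the perfect matching polytope. The same formula holds with natural boundary values and for static programs.

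**Keywords:** Symmetric duality, self duality, variational problems, support functions, convexity-concavity, extension complexity, natural boundary values.

**MSC:** 90C46, 49N15, 52B12, 90C47.

## 1. INTRODUCTION

Symmetric duality goes back to Dorn [2] and to Dantzig, Eisenberg and Cottle [1], who generated a dual pair from a smooth convex-concave kernel with nonnegative variables. Mond and Cottle [12] obtained self duality from skew symmetry of the kernel. Mond and Weir [15] gave a pair suited to pseudoconvex-pseudoconcave kernels, and Mond and Schechter [14] added support functions to the objectives.

Mond and Hanson [13] carried symmetric duality over to variational problems. Husain and Mattoo combined the Wolfe and Mond-Weir types for multiobjective variational problems, first with differentiable kernels [8] and then with support functions [9]. Some support functions can be expressed through smooth terms and extra variables. This raises the question of what it costs to reduce the model of [9] to a differentiable one.

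Such questions are well studied for finite dimensional linear and conic programs. Yannakakis [22] showed that the least number of inequalities in a linear extension of a polytope is the nonnegative rank of its slack matrix. Exponential lower bounds followed in Fiorini et al. [5] and Rothvoss [18], and a recent preprint [17] states one for semidefinite extensions of the matching polytope. Gouveia, Parrilo and Thomas [7] extended the factorization theorem to cones. Fawzi [4] and Saunderson [19] found obstructions to lifts over products of simple cones, and Juditsky and Nemirovski [11] developed conic representations of saddle functions. The lower bounds in these works do not apply to an arbitrary smooth saddle kernel, which may be transcendental and may involve derivatives of its variables.

In this paper we prove an exact analogue of Yannakakis' theorem for such kernels. When $C$ and $K$ are polytopes, a smooth convex-concave formulation with attained saddle values (Definition 3) needs $\chi(C)+\chi(K)$ sign constrained functions, and that many suffice. Thus nonlinearity can save sign constraints, while time dependence, derivatives and coupling of the two support functions save none. We do not know an earlier exact formula of this kind, even for static programs.

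The use of slack matrices is due to Yannakakis. Here the factorization comes from the symmetry of the mixed second variation. The main difficulty is that one nonnegative function provides infinitely many inequalities, which derivatives can link across time. A rank argument shows that this linking disappears on a suitable subinterval.

## 2. NOTATIONS AND PRELIMINARIES

Let $I=[a,b]$, $D=d/dt$ and $\langle\omega,x\rangle=\int_I\omega^Tx\,dt$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)^T$.

A function is *piecewise smooth* if $I$ splits into finitely many intervals, on the closure of each of which it has a $C^2$ extension. Jumps are allowed, and values at finitely many points are ignored. A *spline* is a piecewise polynomial function of class $C^2$. For an open interval $J=(t_1,t_2)\subset I$, the spline $\psi_J$ equals $(t-t_1)^3(t_2-t)^3$ on $J$ and zero elsewhere.

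**Definition 1. (Support function):** For a nonempty compact convex set $C\subset R^n$ and $v\in C$, put

$$s(\xi|C)=\max_{v'\in C}\xi^Tv',\qquad S_C(x)=\int_I s(x(t)|C)\,dt,\qquad N_C(v)=\{\xi:\xi^Tv=s(\xi|C)\}.$$

The point $v$ is *exposed* if it is the only maximizer for some $\xi$. In that case $s(\cdot|C)$ has gradient $v$ at every positive multiple of $\xi$.

**Definition 2. (Coloured rank):** Let $V$ be a finite nonempty set of exposed points of $C$. The *slack vectors* are

$$\sigma_\xi=\big(s(\xi|C)-\xi^Tv'\big)_{v'\in V}\in R^V_+,\qquad \xi\in\bigcup_{v\in V}N_C(v).$$

A *colour class* is a finite subset of $R^V_+$ in which no two distinct vectors vanish at the same element of $V$. The number $\chi(C,V)$ is the least number of colour classes whose union generates a convex cone containing all slack vectors. For a polytope with vertex set $V$ we write $\chi(C)$. A single point has $\chi=0$.

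For a polytope, every slack vector is a nonnegative combination of the slack vectors of the facets, so only these need to be considered.

## 3. STATEMENT OF THE PROBLEM

Fix the weight vector $\lambda$ in the pair (Mix SP), (Mix SD) of [9]. The saddle functional underlying the pair is

$$\int_I F(t,x,\dot x,y,\dot y)\,dt+S_C(x)-S_K(y). \tag{1}$$

In the notation of [9], $F=\sum_i\lambda^i(f^i+g^i)$ and $C=(\sum_i\lambda^iC^1_i)\times(\sum_i\lambda^iC^2_i)$, and $K$ is formed in the same way. We wish to replace the last two terms of (1), independently of $F$, by

$$\Phi(x,u,y,w)=\int_I\phi(t,x,u,y,w,\dot x,\dot u,\dot y,\dot w)\,dt .$$

The auxiliary vector function $u$ is minimized over, and $w$ is maximized over. We do not require $\phi$ to split into the two blocks of [9]. The results also apply to each block separately.

Each of the finitely many components of $u$ and $w$ is assigned one of three spaces:

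- (a) all piecewise smooth functions, in which case $\phi$ must not depend on its derivative;
- (b) the continuous piecewise smooth functions;
- (c) the continuous piecewise smooth functions vanishing at $a$ and $b$.

Each component is also declared either *free* or *signed*, and a signed component must be nonnegative. Let $U$ and $W$ be the resulting sets of functions. The arcs $x$ and $y$ are taken from the spaces of splines vanishing at $a$ and $b$. A convex subset of such a space is *absorbing* if it contains a positive multiple of every element of the space.

**Definition 3. (Smooth formulation):** Let $\phi$ and its partial derivatives with respect to the dotted arguments be of class $C^2$. We call $\phi$ a *smooth formulation* of $(C,K)$ if there are convex absorbing sets $X$ and $Y$ with the following properties.

(F1) $\Phi$ is convex on $X\times U$ for each $(y,w)\in Y\times W$, and concave on $Y\times W$ for each $(x,u)\in X\times U$.

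(F2) For each $(x,y)\in X\times Y$ there is $(\bar u,\bar w)\in U\times W$ such that

$$\Phi(x,\bar u,y,w)\le S_C(x)-S_K(y)\le\Phi(x,u,y,\bar w)\qquad (u\in U,\ w\in W).$$

The *size* of the formulation is the number of signed components.

The smoothness assumption makes the Euler expressions, which form the constraints of a symmetric dual pair, continuously differentiable. Each signed component produces one inequality among these constraints, and each free component produces an equation.

**Remark 1.** Condition (F1) is also the relevant one for a Mond-Weir block. Suppose that adding $\Phi$ must preserve pseudoconvexity-pseudoconcavity for the linear kernel $x^0+y^0$, where $x^0,y^0$ are two further scalar variables. Given two points $(x,u)$, choose $x^0$ at each so that $\int x^0dt+\Phi$ has the same value at both. Pseudoconvexity implies quasiconvexity, which along the joining segment gives the convexity inequality for $\Phi$. Concavity follows in the same way.

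**Remark 2.** In [9] the arguments of the support functions are nonnegative. Suppose that $e^Tv$ is constant on $C$ and on $K$, and that (F1) and (F2) are assumed only for $x,y\ge0$. Translate $x$ and $y$ by $(t-a)(b-t)e$. This changes $S_C-S_K$ by a constant and turns the sets of nonnegative splines into absorbing sets. For such $C$ and $K$, the lower bounds below therefore hold under the weaker assumption as well.

**Remark 3.** It matters that $\Phi$ is a local functional. Let $I=[0,1]$, let $C$ have vertices $v_1,\dots,v_N$, and consider

$$\int_0^1\Big[u(t)+\sum_{k=1}^N w\Big(\frac{k-1+t}{N}\Big)\big(v_k^Tx(t)-u(t)\big)\Big]dt,\qquad u\text{ free},\ w\ge0 .$$

This functional is affine in $(x,u)$ and in $w$, and it has attained saddle value $S_C(x)$. So with deviating arguments, one signed function suffices for every polytope.

## 4. THE EXACT SIZE OF A SMOOTH FORMULATION

**Theorem 1. (Lower Bound):** Let $C$ and $K$ be nonempty compact convex sets, and let $V$ and $\tilde V$ be finite nonempty sets of their respective exposed points. Every smooth formulation of $(C,K)$ has size at least $\chi(C,V)+\chi(K,\tilde V)$.

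The proof needs four lemmas. In them we put $y=0$ and $z=(x,u)$, and write $\Phi(z,w)$. Superscripts denote components.

Call $z\in X\times U$ *tight* if $\Phi(z,w)\le S_C(x)$ for all $w\in W$. By (F2), each $x\in X$ extends to a tight point. Say that $w\in W$ *lifts* a step function $\omega:I\to C$ if $\Phi(z,w)\ge\langle\omega,x\rangle$ for all $z\in X\times U$. By concavity, a convex combination of lifts is a lift of the corresponding combination of step functions. The definitions give the following principle.

(M) If $z=(x,u)$ is tight, $w$ lifts $\omega$, and $\langle\omega,x\rangle=S_C(x)$, then $\Phi(z,w)=S_C(x)$. Moreover, $z$ minimizes $\Phi(\cdot,w)-\langle\omega,\cdot\rangle$ on $X\times U$, and $w$ maximizes $\Phi(z,\cdot)$ on $W$.

**Lemma 1.** Every step function whose values are exposed points has a lift.

**Proof:** Let $\omega=v_k$ on the open intervals $J_k$ of a partition of $I$, and let $\xi_k$ expose $v_k$. Choose $\varepsilon>0$ so that $x_*=\varepsilon\sum_k\psi_{J_k}\xi_k$ satisfies $2x_*\in X$. Then $S_C(x_*)=\langle\omega,x_*\rangle$. Let $w$ be the function $\bar w$ given by (F2) at $x_*$.

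Fix $(x,u)\in X\times U$. For small $\delta>0$, the arc $x_\delta=x_*+\delta(x_*-x)$ lies in $X$, so it extends to a tight point $(x_\delta,u_\delta)$. Dominated convergence gives $S_C(x_\delta)=\langle\omega,x_\delta\rangle+o(\delta)$. Since $(1+\delta)x_*=x_\delta+\delta x$, convexity yields

$$(1+\delta)\langle\omega,x_*\rangle\le(1+\delta)\,\Phi\Big(x_*,\frac{u_\delta+\delta u}{1+\delta},w\Big)\le\langle\omega,x_\delta\rangle+o(\delta)+\delta\,\Phi(x,u,w).$$

Subtract $\langle\omega,x_\delta\rangle$, divide by $\delta$ and let $\delta\to0$. This gives $\langle\omega,x\rangle\le\Phi(x,u,w)$. ∎

A *test* $T$ consists of:

- an exposed point $v$, a vector $\xi\in N_C(v)$ and an open interval $J'\subset I$;
- tight points $z_0=(0,u_0)$ and $z_1=(x_1,u_1)$, where $x_1=\varepsilon\psi_{J'}\xi$ and $\varepsilon>0$;
- a lift $w_0$ of a step function $\omega_0$ that equals $v$ on $J'$.

Given a test and a lift $w_1$ of a step function $\omega_1$, put

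$$\zeta=z_1-z_0,\qquad \eta=w_1-w_0,\qquad \kappa=(\omega_0-\omega_1)^Tx_1 .$$

For $\rho,\tau\in[0,1]$, let $z_\rho=z_0+\rho\zeta$, $w_\tau=w_0+\tau\eta$ and $\omega_\tau=\omega_0+\tau(\omega_1-\omega_0)$. Each $z_\rho$ is tight, by convexity of $\Phi$ and positive homogeneity of $S_C$. Hence (M) applies to $(z_0,w_\tau)$ and to $(z_\rho,w_0)$.

For a scalar spline $\theta$, define the first variations

$$P_\theta(\tau)=\Phi_z(z_0,w_\tau)[\theta\zeta]-\langle\omega_\tau,\theta x_1\rangle,\qquad Q_\theta(\rho)=-\Phi_w(z_\rho,w_0)[\theta\eta].$$

With all derivatives of $\phi$ evaluated along $(z_0,w_0)$, define also

$$\Omega(T,w_1)=\zeta^T\phi_{\dot zw}\eta+\zeta^T\phi_{\dot z\dot w}\dot\eta-\zeta^T\phi_{z\dot w}\eta-\dot\zeta^T\phi_{\dot z\dot w}\eta . \tag{2}$$

This is a piecewise continuous function of $t$.

**Lemma 2.** If $0\le\theta\le1$, then $P_\theta(0)=Q_\theta(0)=0$ and

$$0\le P_\theta'(0)+Q_\theta'(0)=\int_I\big(\theta\kappa+\dot\theta\,\Omega(T,w_1)\big)\,dt. \tag{3}$$

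If $\omega_1=v$ on $J'$, then $\Omega(T,w_1)=0$ almost everywhere on $I$.

**Proof:** The directions $\theta\zeta$ and $\theta\eta$ are feasible at $z_0$ and $w_0$ respectively. So (M) gives $P_\theta\ge0$ and $Q_\theta\ge0$, and the same holds for $1-\theta$.

By (M), $\Phi(z_\rho,w_0)-\rho\langle\omega_0,x_1\rangle$ and $\Phi(z_0,w_\tau)$ vanish identically. Differentiating gives $P_\theta(0)+P_{1-\theta}(0)=0$ and $Q_\theta(0)+Q_{1-\theta}(0)=0$. Hence $P_\theta(0)=Q_\theta(0)=0$, and both derivatives at zero are nonnegative.

The mixed second variation at $(z_0,w_0)$ is

$$B(\zeta,\eta)=\int_I\big(\zeta^T\phi_{zw}\eta+\zeta^T\phi_{z\dot w}\dot\eta+\dot\zeta^T\phi_{\dot zw}\eta+\dot\zeta^T\phi_{\dot z\dot w}\dot\eta\big)dt .$$

Equality of mixed partial derivatives gives

$$P'_\theta(0)=B(\theta\zeta,\eta)+\int_I\theta\kappa\,dt,\qquad Q'_\theta(0)=-B(\zeta,\theta\eta).$$

In $B(\theta\zeta,\eta)-B(\zeta,\theta\eta)$ only the terms containing $\dot\theta$ survive. This proves (3).

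If $\omega_1=v$ on $J'$, then $\kappa=0$. Applying (3) to $\theta$ and to $1-\theta$ gives $\int_I\dot\theta\,\Omega\,dt=0$. By linearity this holds for every polynomial $\theta$, so $\Omega=0$ almost everywhere. ∎

The term $\Omega$ in (3) is what links different instants. The next lemma removes it where needed.

**Lemma 3.** Every open interval $J_1\subset I$ contains an open interval $J$ for which there is a step function $\bar\omega$, with exposed values, having the following property. If $T$ is a test with $\overline{J'}\subset J$, and $w_1$ lifts a step function equal to $\bar\omega$ outside $J$, then

$$\Omega(T,w_1)=0\quad\text{almost everywhere on }J\setminus J'.$$

**Proof:** Suppose that no such pair $(J,\bar\omega)$ exists. Start with $J_1$ and any step function $\bar\omega_1$ with exposed values.

Given $(J_k,\bar\omega_k)$, choose a test $T_k$ and a lift $\hat w_k$ that violate the property. Let $v_k$ and $J_k'$ be the point and the interval of $T_k$. There is an open interval $J_{k+1}\subset J_k\setminus\overline{J_k'}$ on which $\hat w_k$ and all functions of $T_k$ are $C^2$, and on which $\Omega(T_k,\hat w_k)$ has no zero. Let $\bar\omega_{k+1}$ equal $v_k$ on $J_k$ and $\bar\omega_k$ elsewhere.

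For $l>k$, the function $\hat w_l$ lifts a step function that agrees with $\bar\omega_{k+1}$ outside $J_{k+1}$. That step function equals $v_k$ on $J'_k$. By Lemma 2, $\Omega(T_k,\hat w_l)=0$ almost everywhere.

Let $q$ be the number of components of $w$, put $N=2q+2$, and take $t_*\in J_{N+1}$. All the functions $\Omega(T_k,\hat w_l)$ with $k,l\le N$ are continuous at $t_*$. Thus the matrix

$$\big(\Omega(T_k,\hat w_l)(t_*)\big)_{k,l\le N}$$

is triangular with nonzero diagonal, and it has rank $N$.

On the other hand, (2) shows that its $(k,l)$ entry is an affine function of the value and the derivative of $\hat w_l$ at $t_*$, with coefficients depending only on $k$. Its rank is therefore at most $2q+1$, a contradiction. ∎

Fix $J$ and $\bar\omega$ as in Lemma 3. For $v\in V$, let $\omega_v$ equal $v$ on $J$ and $\bar\omega$ elsewhere, and let $w_v$ lift $\omega_v$. Let $\Delta$ be the simplex in $R^V$ whose vertices are the unit vectors $e_v$. For $\mu\in\Delta$, put $w_\mu=\sum_v\mu_vw_v$ and $\omega_\mu=\sum_v\mu_v\omega_v$.

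Fix any tight point $z_0=(0,u_0)$. Index the components of $u$ and $w$ by disjoint sets, and attach to each signed component the function

$$\gamma^i(t,\mu)=\begin{cases}\phi_{u^i}-D\phi_{\dot u^i}\ \text{ along }(z_0,w_\mu), &\text{for a signed component }u^i,\\[2pt] w^i_\mu(t), &\text{for a signed component }w^i.\end{cases}$$

**Lemma 4.** There is an open dense subset $G$ of $J$, containing no break point of $u_0$ or of any $w_v$, such that for every $t_0\in G$:

(i) $u_0^i(t_0)\,\gamma^i(t_0,\mu)=0$ for every signed component $u^i$ and every $\mu\in\Delta$;

(ii) at least $\chi(C,V)$ of the functions $\gamma^i(t_0,\cdot)$ are not identically zero on $\Delta$.

**Proof:** Let $J^\circ$ be $J$ with the break points of $u_0$ and of the $w_v$ removed. By the smoothness assumption, $\gamma^i$ and $\nabla_\mu\gamma^i$ are continuous on $J^\circ\times\Delta$.

*Step 1: signs and concavity.* Apply (M) to $(z_0,w_\mu)$, using variations supported in $J^\circ$. On $J^\circ$ we obtain

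$$\begin{aligned}&\phi_x-D\phi_{\dot x}=\omega_\mu,\\ &\phi_{u^i}-D\phi_{\dot u^i}=0\quad(u^i\text{ free}),\\ &\gamma^i\ge0,\quad u_0^i\gamma^i=0\quad(u^i\text{ signed}).\end{aligned} \tag{4}$$

In particular, (i) holds on $J^\circ$.

Let $u^i$ be signed, let $e^i$ be the corresponding unit vector, and let $\theta\ge0$ be a spline supported in $J^\circ$. Since $\Phi(z_0,w_\mu)=0$,

$$\int_I\theta(t)\gamma^i(t,\mu)\,dt=\lim_{\rho\downarrow0}\rho^{-1}\Phi(0,u_0+\rho\theta e^i,w_\mu).$$

The right side is a limit of concave functions of $\mu$. By continuity, $\gamma^i(t,\cdot)$ is concave on $\Delta$ for each $t\in J^\circ$. For a signed component of $w$, the function $\gamma^i(t,\cdot)$ is linear and nonnegative on $\Delta$.

*Step 2: the colour classes.* For $v,v'\in V$ put

$$h^i_v(t;v')=\gamma^i(t,e_v)+\nabla_\mu\gamma^i(t,e_v)^T(e_{v'}-e_v),$$

and let $h^i_v(t)\in R^V$ be the vector with these entries. Fix $i$ and $t$, and write $\gamma=\gamma^i(t,\cdot)$. The function $L_v(\mu)=h^i_v(t)^T\mu$ is the tangent of $\gamma$ at $e_v$. So $L_v\ge\gamma\ge0$ on $\Delta$, and $h^i_v(t)\ge0$.

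If $L_v(e_{v'})=\gamma(e_{v'})$, then $L_v-\gamma$ has a minimum on $\Delta$ at $e_{v'}$. The first order condition there gives $L_v\ge L_{v'}$ on $\Delta$. It follows that

$$\gamma(e_v)\le L_{v'}(e_v)\le L_v(e_v)=\gamma(e_v).$$

The same argument with $v$ and $v'$ exchanged now gives $L_{v'}\ge L_v$, so $L_v=L_{v'}$.

In particular, $h^i_v(t;v')=0$ implies $h^i_v(t)=h^i_{v'}(t)$. Hence $\{h_v^i(t):v\in V\}$ is a colour class.

*Step 3: the factorization.* Let $G$ consist of the points $t_0\in J^\circ$ such that each function $h^i_v(\cdot\,;v')$ is either positive at $t_0$ or zero near $t_0$. There are finitely many such functions and they are continuous, so $G$ is open and dense.

Fix $t_0\in G$, $v\in V$, $\xi\in N_C(v)$ and $0<\delta<1$. Choose an open interval $J''\ni t_0$, with closure in $J^\circ$, such that

$$(1-\delta)h^i_v(t_0)\le h^i_v(t)\le(1+\delta)h^i_v(t_0)\qquad(t\in J'',\text{ all }i). \tag{5}$$

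Choose an open interval $J'$ with closure in $J''$, and a spline $0\le\theta\le1$ that is supported in $J''$ and equals 1 on $J'$. Form a test from $v,\xi,J',z_0$, a tight point $z_1=(\varepsilon\psi_{J'}\xi,u_1)$, and $w_0=w_v$. Put $c=\varepsilon\int_I\psi_{J'}dt>0$.

For $v'\in V$ take $w_1=w_{v'}$. By Lemma 3, $\dot\theta\,\Omega=0$ almost everywhere. So (3) becomes

$$c\,\sigma_\xi(v')=P_\theta'(0)+Q_\theta'(0). \tag{6}$$

The components of $\theta\zeta$ whose derivatives occur in $\phi$ are continuous, so we may integrate by parts in $P_\theta$. By (4),

$$P_\theta(\tau)=\sum_{u^i\text{ signed}}\int_I\theta\,u_1^i\,\gamma^i\big(t,(1-\tau)e_v+\tau e_{v'}\big)\,dt .$$

Since $P_\theta(0)=0$,

$$P'_\theta(0)=P_\theta(0)+P_\theta'(0)=\sum_{u^i\text{ signed}}\int_I\theta\,u_1^i\,h^i_v(t;v')\,dt. \tag{7}$$

For a component $w^i$ and $f\in C^2(\overline{J''})$, put $\nu^i_\rho[f]=-\Phi_w(z_\rho,w_v)[\theta fe^i]$. Recall that $w_v$ maximizes $\Phi(z_\rho,\cdot)$. Hence $\nu^i_\rho=0$ if $w^i$ is free, and $\nu^i_\rho$ is a positive linear functional if $w^i$ is signed. Also $\nu_\rho^i[w_v^i]=0$, because $w_v\pm\theta w_v^ie^i\in W$. Therefore

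$$Q'_\theta(0)=\lim_{\rho\downarrow0}\frac{Q_\theta(\rho)}{\rho}=\lim_{\rho\downarrow0}\sum_{w^i\text{ signed}}\rho^{-1}\nu^i_\rho\big[h^i_v(\cdot\,;v')\big]. \tag{8}$$

By (6), (7) and (8), there are positive linear functionals $\Lambda^i_\rho$, independent of $v'$, such that

$$\sigma_\xi(v')=\lim_{\rho\downarrow0}\sum_i\Lambda^i_\rho\big[h^i_v(\cdot\,;v')\big]\qquad(v'\in V).$$

The vector $\beta_\rho=\sum_i\Lambda^i_\rho[1]\,h^i_v(t_0)$ lies in the cone generated by the vectors $h^i_v(t_0)$. By (5),

$$(1-\delta)\beta_\rho\le\sigma_\xi+o(1)\le(1+\delta)\beta_\rho .$$

The cone is finitely generated, hence closed. Passing to a cluster point, we find a vector of the cone between $\sigma_\xi/(1+\delta)$ and $\sigma_\xi/(1-\delta)$. Letting $\delta\to0$ shows that the cone contains $\sigma_\xi$.

Thus the colour classes of Step 2, taken at $t_0$, generate all slack vectors. If $\gamma^i(t_0,\cdot)$ vanishes on $\Delta$, its class is $\{0\}$ and can be omitted. This proves (ii). ∎

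**Proof of Theorem 1:** The functional $-\Phi(0,u,y,w)$ is convex in $(y,w)$, concave in $u$, and has saddle value $S_K(y)$. So the four lemmas also apply to $K$, with the roles of $u$ and $w$ exchanged.

Apply Lemma 3 to $C$, obtaining $J$, and then to $K$, obtaining $\tilde J\subset J$. Choose the corresponding lifts $w_v$ $(v\in V)$ and $u_{\tilde v}$ $(\tilde v\in\tilde V)$. Let $u_*$ be the mean of the $u_{\tilde v}$, and $w_*$ the mean of the $w_v$. The definition of a lift gives

$$\Phi(0,u_*,0,w)\le0\le\Phi(0,u,0,w_*)\qquad(u\in U,\ w\in W).$$

So $(0,u_*)$ is tight for $C$ and $(0,w_*)$ is tight for $K$. Apply Lemma 4 with these two points, and take $t_0$ in both open dense sets.

Consider a signed component $u^i$. If $u_*^i(t_0)>0$, its function in the application to $C$ vanishes, by Lemma 4(i). If $u^i_*(t_0)=0$, then every $u^i_{\tilde v}(t_0)$ is zero, so its function in the application to $K$ vanishes. The symmetric statement holds for each signed component of $w$.

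Hence no signed component is counted in both applications of Lemma 4(ii), and the two lower bounds add. ∎

**Theorem 2. (Exact Size):** If $C$ and $K$ are polytopes, the least size of a smooth formulation of $(C,K)$ is $\chi(C)+\chi(K)$. It is attained by a $C^\infty$ kernel independent of $t$, with $X$ and $Y$ the whole spaces and with all auxiliary components of type (c).

**Proof:** The lower bound is Theorem 1.

For the construction, let $V$ be the vertex set of $C$, and let $H_1,\dots,H_m$ be optimal colour classes, so that $m=\chi(C)$. Scale their vectors so that all nonzero entries are at least 1. Choose a convex $C^\infty$ function $\Gamma$ on $R$ with $\Gamma(0)=1$ and $\Gamma=0$ on $[1,\infty)$. Then $\Gamma'(0)<0$. Put

$$\gamma^i(\mu)=\frac{1-\sum_{h\in H_i}\Gamma(h^T\mu)}{|\Gamma'(0)|},\qquad \phi_C(x,u,\mu)=\sum_{v\in V}\mu_v\,v^Tx+\sum_{i=1}^m u^i\gamma^i(\mu).$$

Here $u\ge0$, and $\mu$ ranges over the hyperplane $A=\{\mu\in R^V:e^T\mu=1\}$. The kernel is linear in $(x,u)$ and concave in $\mu$.

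At most one $h\in H_i$ vanishes at a given $v$, so $\gamma^i(e_v)\ge0$. If $h\in H_i$ and $h(v)=0$, then

$$\gamma^i(e_v)=0,\qquad\nabla\gamma^i(e_v)=h. \tag{9}$$

Subdivide $R^n$ into a fan of simplicial cones, each contained in some $N_C(v)$. The map $x\mapsto\sigma_x$ is linear on each cone. Choose a nonnegative representation

$$\sigma_x=\sum_{i=1}^m\sum_{h\in H_i}\alpha_{i,h}(x)\,h$$

at one generator of each ray of the fan, and extend the coefficients linearly over each cone. The representation then holds for all $x$. The functions $\bar u^i(x)=\sum_h\alpha_{i,h}(x)$ are nonnegative, continuous and piecewise linear, and they vanish at 0.

Let $x\in N_C(v)$. Since $\sigma_x(v)=0$, a coefficient $\alpha_{i,h}(x)$ can be positive only if $h(v)=0$. By (9),

$$\bar u^i(x)\gamma^i(e_v)=0,\qquad \nabla_\mu\phi_C(x,\bar u(x),e_v)=(x^Tv')_{v'\in V}+\sigma_x=s(x|C)\,e .$$

This gradient is normal to $A$, so $e_v$ is a maximizer on $A$. Consequently

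$$\phi_C(x,\bar u(x),\mu)\le s(x|C)\le\phi_C(x,u,e_v)\qquad(u\ge0,\ \mu\in A). \tag{10}$$

For a spline $x$, the interval $I$ splits into finitely many intervals on each of which $x(t)$ stays in one cone of the fan. Thus $\bar u(x(t))$ is of type (c), and $\bar\mu(t)=e_{v(t)}$ can be taken to be a step function.

Identify $A$ affinely with $R^{|V|-1}$ and substitute $\mu=\dot r_1+r_2$, where $r_1$ and $r_2$ are free and of type (c). Every step function $\bar\mu$ has this form. Indeed, choose $r_2$ with $\int_Ir_2\,dt=\int_I\bar\mu\,dt$, and put $r_1(t)=\int_a^t(\bar\mu-r_2)$.

Do the same for $K$, and set

$$\phi=\phi_C(x,u,\dot r_1+r_2)-\phi_K(y,\tilde u,\dot{\tilde r}_1+\tilde r_2). \tag{11}$$

The minimized auxiliary functions are $(u,\tilde r_1,\tilde r_2)$, and the maximized ones are $(\tilde u,r_1,r_2)$. Then (F1) holds, and (F2) follows by integrating (10). Only $u$ and $\tilde u$ are signed. ∎

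## 5. SELF DUALITY

Self duality is obtained in [9] from the condition $C=K$ and skew symmetry of the kernel, that is, $F(t,x,\dot x,y,\dot y)=-F(t,y,\dot y,x,\dot x)$. This structure can be kept at no extra cost, but it does not allow the two support functions to share sign constraints.

**Theorem 3. (Self Duality):** Let $C=K$ be a polytope and let $F$ be skew symmetric. There is a smooth formulation $\phi$ of size $2\chi(C)$ such that $F+\phi$ is skew symmetric in the enlarged variables. No smooth formulation, skew symmetric or not, has smaller size.

**Proof:** Take $\phi_K=\phi_C$ in (11). Exchanging $(x,u,\tilde r_1,\tilde r_2)$ with $(y,\tilde u,r_1,r_2)$ changes the sign of $F+\phi$. Minimality follows from Theorem 1. ∎

## 6. SPECIAL CASES

Let $C$ be a polytope of dimension $d\ge1$. Its extension complexity $\mathrm{xc}(C)$ is the least number of facets of a polytope having $C$ as an affine image. By Yannakakis' theorem [22], this is the least number of vectors in $R^V_+$ whose cone contains the slack vectors of all facets.

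Let $\alpha(C)$ be the largest number of pairwise disjoint facets. Let $\mathrm{col}(C)$ be the least number of colours needed to colour the facets so that distinct facets with a common point have different colours.

**Theorem 4. (Bounds for the Coloured Rank):** For every polytope $C$ of dimension $d\ge1$,

$$\max\{d,\ \mathrm{xc}(C)/\alpha(C)\}\le\chi(C)\le\min\{\mathrm{col}(C),\ \mathrm{xc}(C)\}.$$

Moreover, $\chi(C)=d$ if and only if $\mathrm{col}(C)=d$.

**Proof:** A single vector is a colour class, and so are the slack vectors of pairwise disjoint facets. This gives the upper bounds.

Take optimal colour classes, represent the slack vector of each facet, and discard unused vectors. Each remaining vector vanishes on all vertices of some facet. A class therefore retains at most $\alpha(C)$ vectors, and $\mathrm{xc}(C)\le\alpha(C)\chi(C)$.

For a vertex $v$, let $E_v$ be the $d$-dimensional space of vectors $(\xi^T(v-v'))_{v'\in V}$ with $\xi\in R^n$. The cone

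$$E_v\cap R^V_+=\{\sigma_\xi:\xi\in N_C(v)\}$$

spans $E_v$, and its extreme rays are generated by the slack vectors of the facets through $v$. It lies in the cone generated by those vectors of the classes that vanish at $v$. There is at most one such vector in each class, so $\chi(C)\ge d$.

If $\chi(C)=d$, these $d$ vectors span $E_v$. Being nonnegative, they lie in $E_v\cap R^V_+$, and so they generate its extreme rays. Hence a positive multiple of the slack vector of each facet belongs to some class. Giving each facet the colour of such a class shows that $\mathrm{col}(C)\le d$. The remaining assertions follow from $d\le\chi(C)\le\mathrm{col}(C)$. ∎

For a simple polytope, $\mathrm{col}(C)=d$ holds exactly when all two-dimensional faces have an even number of vertices (Joswig [10]).

**Polygons.** By Theorem 4, a polygon has $\chi=2$ if its number of sides is even, and $\chi=3$ if it is odd.

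**Ordered medians.** Let $C$ be the convex hull of the permutations of $(1,\dots,n)$. Then $s(x|C)=\sum_k k\,x_{(k)}$, where $x_{(1)}\le\dots\le x_{(n)}$. This is an ordered median function of the kind used in facility location.

The facets correspond to the proper nonempty subsets $Z$ of coordinates. A vertex lies on such a facet when its $|Z|$ largest entries occupy $Z$. Distinct facets with equal $|Z|$ are disjoint, so $\chi(C)=n-1$. In contrast, $\mathrm{xc}(C)=\Theta(n\log n)$ by Goemans [6].

**Perfect matchings.** Let $C$ be the perfect matching polytope of the complete graph on an even number $n$ of nodes. By Edmonds [3], each facet is given by the nonnegativity of an edge variable, or by the inequality that the cut of an odd node set $Z$ has weight at least 1.

Any two facets of the second kind meet. Indeed, two odd sets $Z,Z'$ divide the nodes into four regions, exactly two of which are odd. These are either $Z\cap Z'$ and the complement of $Z\cup Z'$, or $Z\setminus Z'$ and $Z'\setminus Z$. Join the two odd regions by one edge, and match all other nodes within their regions. This matching crosses each of the two cuts exactly once.

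Thus $\alpha(C)\le\binom n2+1$. Rothvoss [18] proved that $\mathrm{xc}(C)\ge2^{cn}$ for some $c>0$ and all large even $n$. Hence

$$\chi(C)\ge\frac{2^{cn}}{\binom n2+1}.$$

Every smooth formulation of this support function therefore has exponential size. By Remark 2, this remains true if only nonnegative arcs are admitted. The bound relies on the compatibility between different vertices found in Step 2 of Lemma 4. The cone of feasible directions at any single vertex has a linear extension of size $O(n^3)$ [20], [21].

**A set that is not a polytope.** Let $s(x|C)=\max\{|x_1|,(x_2^2+x_3^2)^{1/2}\}$ on $R^3$. Take distinct unit vectors $c_1,\dots,c_N\in R^2$, and let $V$ consist of $v=(1,0,0)$ and the points $(0,c_k)$.

The slack vector of $(1,c_k)$ vanishes exactly at $v$ and $(0,c_k)$. These $N$ vectors have distinct supports. They lie in the cone generated by at most $\chi(C,V)$ nonnegative vectors, namely those vanishing at $v$. So $\chi(C,V)\ge\log_2N$ for every $N$. By Theorem 1, $(C,K)$ has no smooth formulation for any $K$.

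## 7. NATURAL BOUNDARY VALUES

With natural boundary values, the splines $x$ and $y$ in Definition 3 are not required to vanish at $a$ and $b$. Restricting such a formulation to splines that do vanish there gives a formulation in the earlier sense. Theorem 1 therefore remains valid.

The kernel (11) also remains valid, once its signed components are taken of type (b). So Theorems 2 and 3 hold with the same sizes.

## 8. NONLINEAR PROGRAMMING

A *static formulation* is a $C^2$ function $\phi(x,u,y,w)$ of finite dimensional vectors that satisfies (F1) and (F2). Here $X$ and $Y$ are convex neighbourhoods of the origin, and the saddle value is $s(x|C)-s(y|K)$.

**Theorem 5. (Static Case):** For polytopes $C$ and $K$, the least size of a static formulation is $\chi(C)+\chi(K)$.

**Proof:** The upper bound follows from (10).

For the lower bound, delete $t$ and the integrals in Section 4. The proof of Lemma 1 gives a lift $w_v$ of each vertex. The functions $\gamma^i(\mu)$, now equal to $\phi_{u^i}(z_0,w_\mu)$ or $w^i_\mu$, are $C^1$. Steps 1 and 2 of Lemma 4 apply to them unchanged. With $\theta=1$ and $x_1=\varepsilon\xi$, there is no term $\Omega$, and (6), (7) and (8) read

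$$\varepsilon\sigma_\xi=\sum_{u^i\text{ signed}}u_1^i\,h^i_v+\lim_{\rho\downarrow0}\sum_{w^i\text{ signed}}\frac{-\phi_{w^i}(z_\rho,w_v)}{\rho}\,h^i_v .$$

All coefficients are nonnegative, so both conclusions of Lemma 4 hold. The counting argument of Theorem 1 completes the proof. ∎

The class $C^2$ cannot be relaxed to kernels with Lipschitz gradients. The classical regularization of Moreau [16] gives the kernel

$$\phi(x,w)=\max_{v\in C}\Big\{v^Tx-\tfrac12|v-w|^2\Big\}=\tfrac12|x|^2+x^Tw-\tfrac12\,\mathrm{dist}(x+w,C)^2 .$$

It is convex in $x$, concave in $w$, and has a Lipschitz gradient. Its maximum over the free variable $w$ is attained and equals $s(x|C)$. For the perfect matching polytope, the least size therefore jumps from zero to $2^{\Omega(n)}$ between the classes $C^{1,1}$ and $C^2$.
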